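# The Exact Error of Markov Chain Choice Models on Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov chain choice models serve as tractable substitutes for mixed multinomial logit models, and Khetan and Oh proposed building them from pairwise comparisons. We ask whether any Markov chain can reproduce those comparisons, and we determine the worst-case error exactly. If the largest customer segment has share $\theta_1$, the best chain has worst-case error $(1-\theta_1)/2$ on pairs and $1-\theta_1$ over all offer sets. The latter is also the error of keeping the largest segment and discarding the rest. For mixtures of $m$ chains, $\theta_1$ is replaced by the total share of the $m$ largest segments. The lower bounds follow from a dictatorship theorem of Arrow's type for Markov chains. The matching bound on pairs follows from an exact Markov chain representation of logit comparisons with random lapses.**

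***Index Terms*—Choice Modeling, Markov Chain Model, Pairwise Comparisons, Social Choice.**

## I. Introduction

A seller deciding what to offer needs to predict how customers substitute among products. Customers typically fall into segments with different tastes, which the Mixed MultiNomial Logit (MMNL) model describes by giving each segment its own MNL model. With enough segments, it approximates every random utility model [1], but it is hard to optimize over.

Blanchet, Gallego and Goyal [2] proposed replacing it with a Markov chain, in which a customer moves among products until she finds one on offer. They compute the chain from offer sets containing almost every product. Khetan and Oh [3] compute one from pairwise comparisons instead. They observe larger errors and attribute them to the weaker data.

**Limits of the data and limits of the model.** The guarantees in [2], [3] concern particular formulas for the parameters, and they are strongest when the offer set covers most of the market. They leave open how well the *best* chain performs, even on the pairs from which it is to be learned. A parameter count suggests that it should do well. A chain on $n$ products has about $n^2$ parameters, against $\binom n2$ comparisons, and a two-segment MMNL model has only about $2n$ parameters.

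**Known separations.** Every Markov chain model is a random utility model [4], and the converse fails. Ma [5, Appendix F] gives a nested logit model, and Akchen et al. [6, Appendix G.3] a two-segment logit mixture, that no chain represents exactly. Both examples have three products and a no-purchase option, and both use the full offer set. Limits on approximation are known for logit mixtures [7] and random-coefficient models [8]. To our knowledge, the worst-case error of the best Markov chain has not been determined, either on pairs or on all offer sets.

**Contributions.** Theorem III.1 determines both errors, for all segment shares and for mixtures of any number of chains. With two equal segments, one chain has worst-case error exactly $1/4$ on pairs. With many equal segments, the error tends to $1/2$, which is the error of predicting a coin flip for every pair. Over all offer sets, $m$ chains have the same worst-case error as $m$ logits.

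The upper bound on pairs rests on a construction in Theorem III.2. The lower bounds rest on Theorem III.3, which shows that a Markov rule for aggregating rankings, if independent of irrelevant alternatives, depends on only one ranking. Section IV shows that four products already force an error of $1/20$, and that random instances approach the worst case.

## II. The Markov Chain Choice Model

Let $\mathcal N$ be a finite set of at least two products. A *Markov chain model* consists of an arrival distribution $\lambda$ and an irreducible transition matrix $\rho$ on $\mathcal N$. For a nonempty offer set $S$, let $\pi(a,S)$ be the probability that the chain first enters $S$ at $a$.

Write $\pi_x(a,S)$ for the same probability when the chain starts at $x$. We use the symbol $*$ for a start drawn from $\lambda$, so that $\pi_*=\pi$. The definition and the strong Markov property give

$$\pi_x(x,S)=1\qquad (x\in S),\tag{1}$$

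$$\pi_x(a,S)=\sum_{y\in T}\pi_x(y,T)\,\pi_y(a,S)\qquad(S\subseteq T,\ x\in\mathcal N\cup\{*\}).\tag{2}$$

Identities of the form (2) underlie the identification method of [9].

We use two standard facts. First, the restriction of a Markov chain model to a subset of products is a Markov chain model, obtained by watching the chain only on that subset. Second, the MNL model with weights $w$ is a Markov chain model, with $\lambda_b=\rho_{ab}\propto w_b$.

An MMNL model with shares $\theta_1\ge\dots\ge\theta_K>0$, summing to one, and weights $w_{ak}>0$ has

$$\pi_{\rm MMNL}(a,S)=\sum_{k=1}^K\theta_k\frac{w_{ak}}{\sum_{b\in S}w_{bk}} .$$

A pairwise comparison is a two-way choice, as in [3, Eq. (16)]. The no-purchase option may be one of the elements of $\mathcal N$. The convention in which it is always offered is treated at the end of Section IV.

## III. Main Results

Fix the shares and an integer $1\le m\le K$, and put

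$$\eta=\sum_{k>m}\theta_k .$$

For $2\le s\le\infty$, define

$$\mathrm{err}_s(\pi_{\rm MMNL})=\inf_{\pi}\ \max_{|S|\le s,\ a\in S}\big|\pi(a,S)-\pi_{\rm MMNL}(a,S)\big| ,$$

where $\pi$ ranges over all convex combinations of $m$ Markov chain models. Let $E_s$ be the supremum of this error over all product sets and all weights.

**Theorem III.1.** *For all shares and all $m$,*

$$E_2=\frac{\eta}{2}\qquad\text{and}\qquad E_\infty=\eta .$$

*For every finite $s\ge2$, we have $(1-1/s)\,\eta\le E_s\le\eta$.*

The infimum is taken with full knowledge of the MMNL model. The lower bounds therefore apply to every learning method and every kind of data. We develop the two ingredients first and prove the theorem in Section III-C.

### A. Exact Representation of Logit Comparisons with Lapses

Suppose a customer compares two products according to an MNL model, except that with probability $2\beta$ she flips a coin. A single chain reproduces all of these comparisons.

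**Theorem III.2.** *Let $0<\beta\le1/2$, and let the weights $w_a>0$ be distinct. There is a Markov chain model such that, for all $a\ne b$,*

$$\pi(a,\{a,b\})=\beta+(1-2\beta)\frac{w_a}{w_a+w_b}.\tag{3}$$

We place the products on the real line and read the transitions off a double exponential jump diffusion [10]. Passing from a potential kernel to a finite chain is a classical device; see [11].

*Proof.* Define

$$h(z)=e^{-|z|}\big(\beta+(1-\beta)e^{-z}\big).$$

This function is continuous, $h(0)=1$, and $0<h(z)<1$ for $z\neq0$.

*Step 1: $h$ is a potential density.* For $0<\operatorname{Re}\zeta<1$,

$$\int e^{\zeta z}h(z)\,dz=\frac{2\beta}{1-\zeta^2}+\frac{2(1-\beta)}{\zeta(2-\zeta)}=-\frac1{\Psi(\zeta)},$$

where

$$\Psi(\zeta)=\frac{(\zeta+1)\zeta(\zeta-1)(\zeta-2)}{2\big(\zeta^2-2\beta\zeta-(1-\beta)\big)} .$$

The denominator has signs $+,-,-,+$ at $-1,0,1,2$. Its roots are therefore $-\xi_-\in(-1,0)$ and $\xi_+\in(1,2)$, and the numerator is negative at both. Since $\Psi(0)=0$, partial fractions give

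$$\Psi(\zeta)=\frac{\zeta^2}{2}+c_0\zeta+c_-\Big(\frac{\xi_-}{\xi_-+\zeta}-1\Big)+c_+\Big(\frac{\xi_+}{\xi_+-\zeta}-1\Big),\qquad c_-,c_+>0 .$$

Hence $\mathbb E e^{\zeta Z_\tau}=e^{\tau\Psi(\zeta)}$ for a Brownian motion $Z$ with drift and exponential jumps in both directions. Since $\Psi<0$ on $(0,1)$, the expected occupation measure of $Z$ has transform $-1/\Psi$ on the strip. By uniqueness of Fourier transforms on the line $\operatorname{Re}\zeta=1/2$, this measure has density $h$.

It follows that, for every nonempty finite $Y\subset\mathbb R$ and every $x\in\mathbb R$, there is a subprobability vector $\mu$ on $Y$ with

$$h(y-x)=\sum_{y'\in Y}\mu_{y'}\,h(y-y')\qquad(y\in Y).\tag{4}$$

Indeed, start $Z$ at $x$ and consider the expected time spent in $[y-\epsilon,y+\epsilon]$. Apply the strong Markov property at the first entrance to the closed $\epsilon$-neighborhood of $Y$. Divide by $2\epsilon$, and let $\epsilon\to0$ along a sequence for which the subprobability laws of the entrance point converge. Continuity of $h$ gives (4).

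*Step 2: the chain.* Put $z_a=-\log w_a$ and $\psi_{ab}=e^{-|z_a-z_b|}$, and define

$$H_{ab}=h(z_b-z_a)=\psi_{ab}\Big(\beta+(1-\beta)\frac{w_b}{w_a}\Big).$$

Write $|\cdot|$ for the sum of the entries of a nonnegative vector. Equation (4) supplies the following row vectors.

- For each product $c$, there is a subprobability vector $\sigma^c$ on $\mathcal N\setminus\{c\}$ with $(\sigma^cH)_b=H_{cb}$ for all $b\ne c$.
- Letting $x\to+\infty$ gives a subprobability vector $\nu'$ with $(\nu'H)_b=1-\beta$ for all $b$.
- As $x\to-\infty$, we have $e^{-x}h(z_b-x)\to\beta w_b$. The vectors $e^{-x}\mu$ stay bounded because $H\ge0$ has unit diagonal. Normalizing a limit point gives a probability vector $\nu$ with $\nu H\propto w$.

Set

$$\rho_{c\,\cdot}=\sigma^c+(1-|\sigma^c|)\,\nu,\qquad \lambda=\frac{\beta}{1-\beta}\nu'+\Big(1-\frac{\beta}{1-\beta}|\nu'|\Big)\nu .$$

To check irreducibility, suppose that $C$ is a closed communicating class and $b\notin C$. If $c$ maximizes $H_{cb}$ over $C$, then $|\sigma^c|=1$ and every successor of $c$ is also a maximizer. Thus $\rho_{c\,\cdot}=\sigma^c$ throughout $C$, and in particular $|C|\ge2$. For $a\in C$, the function $c\mapsto H_{ca}$ is then harmonic on $C\setminus\{a\}$, so it equals $1$ on $C$. This contradicts $h(z)<1$ for $z\ne0$.

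*Step 3: the comparisons.* Fix $a\ne b$ and let $\phi(c)=H_{ca}/w_a-H_{cb}/w_b$. Since $\nu\phi=0$, the function $\phi$ is harmonic for $\rho$ outside $\{a,b\}$, and $\lambda\phi=\beta(1/w_a-1/w_b)$. Therefore

$$\lambda\phi-\phi(b)=(1-\psi_{ab})\Big(\frac{\beta}{w_a}+\frac{1-\beta}{w_b}\Big),\qquad \phi(a)-\phi(b)=(1-\psi_{ab})\Big(\frac1{w_a}+\frac1{w_b}\Big).$$

By optional stopping, $\pi(a,\{a,b\})$ is the ratio of these two quantities, which is (3). ∎

### B. Dictatorship of Markov Rules

A *profile* is a finite set $P$ with $K$ linear orders. We write $a\prec_k b$ when order $k$ ranks $a$ ahead of $b$.

A *Markov rule* assigns a probability distribution $\pi_x(\cdot,S)$ on $S$ to every profile $P$, nonempty $S\subseteq P$ and $x\in P\cup\{*\}$. It must satisfy (1), (2) and the following condition.

*Independence.* The number $\pi_x(a,S)$ depends only on how the $K$ orders rank $S\cup\{x\}$, or $S$ when $x=*$. That is, it is preserved by every bijection from this set to a subset of a profile that preserves all $K$ orders.

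**Theorem III.3.** *For every Markov rule there is an index $k$ such that $\pi_*(a,S)$ depends only on $|S|$ and on the rank of $a$ within $S$ in order $k$.*

Randomization ordinarily escapes Arrow's theorem [12], since following a randomly chosen voter respects independence [13]. Theorem III.3 shows that the Markov property rules this out. One step of the proof is the neutral case of Wilson's version of Arrow's theorem [14], whose short argument we include.

*Proof.* Write $F(x;a,b)=\pi_x(a,\{a,b\})$.

*Step 1: the position of the start matters in at most one order.* Consider profiles on three elements $x,a,b$. Let $J_k$ be the largest absolute change in $F(x;a,b)$ caused by exchanging $x$ with a neighbor in order $k$. Since $F(x;a,b)=1-F(x;b,a)$, the maximum is attained by an exchange of $x$ and $a$.

Suppose $J_k>0$, and fix an integer $r$. Starting from a maximizing profile, build $Q_k$ by replacing $a$ with a set $A$ of $2r$ clones.

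1. In order $k$, the neighbors $a,x$ are replaced by the interval $a_1,\dots,a_r,x,a_1',\dots,a_r'$.
2. In every other order, $a$ is replaced by $a_1,a_1',\dots,a_r,a_r'$.

Let $P$ be any profile extending $Q_k$ in which the interval in item 1 remains an interval, and each pair $a_i,a_i'$ remains adjacent in all other orders. Put

$$\mu=\pi_x(\cdot,P\setminus\{x\}),\qquad \Delta_i(y)=F(y;a_i,b)-F(y;a_i',b).$$

By construction, $|\Delta_i(x)|=J_k$. We have $\Delta_i(b)=0$, and independence gives $\Delta_i(y)=0$ for every other $y\notin A\cup\{x\}$. For $y\in A\setminus\{a_i,a_i'\}$, the triples $(y,a_i,b)$ and $(y,a_i',b)$ differ by at most one exchange of $y$ with a neighbor in order $k$. Hence $|\Delta_i(y)|\le J_k$ for these $y$.

Equation (2) says that $\Delta_i(x)=\sum_y\mu(y)\Delta_i(y)$, so

$$J_k\le J_k\,\mu(A)+\mu(\{a_i,a_i'\}).$$

Choosing $i$ to minimize the last term gives

$$\mu(A)\ge1-\frac1{rJ_k}.\tag{5}$$

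Now suppose that $J_l>0$ for some $l\ne k$, and take copies of $Q_k$ and $Q_l$ that share only $x$. Form order $k$ on their union by substituting all of $Q_k$ for $x$ in $Q_l$. Form every other order by substituting all of $Q_l$ for $x$ in $Q_k$.

Substitution preserves the intervals of the inserted order. It also preserves the adjacent pairs of the outer order that do not involve $x$. Thus (5) applies to two disjoint sets of clones with the same $\mu$, which is impossible for large $r$.

We may therefore fix $k$ such that $F(x;a,b)$ is unaffected by the position of $x$ in every order other than $k$.

*Step 2: equations on triples.* The *type* of an ordered pair $(a,b)$ is the vector $t\in\{+,-\}^K$ with $t_j=+$ exactly when $a\prec_jb$. Three types $t^1,t^2,t^3$ can occur for $(a,b),(b,c),(a,c)$ exactly when each coordinate of $t^3$ equals the corresponding coordinate of $t^1$ or $t^2$.

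For a pair of type $t$ with $t_k=+$, let $L_t,M_t,R_t$ be the values of $F(x;a,b)$ when $x$ lies before, between and after $a,b$ in order $k$. Define the nonnegative vectors

$$u_t=(1-L_t,\,1-M_t),\qquad v_t=(M_t,\,R_t).$$

They are not both zero.

Take any triple $a\prec_kb\prec_kc$, and use subscripts $1,2,3$ for the types of $(a,b),(b,c),(a,c)$. Add elements $x_0,\dots,x_3$ in the four successive gaps of order $k$. The map $V(y)=(F(y;a,b),F(y;b,c),F(y;a,c))$ takes the values

$$\begin{aligned}
V(a)&=(1,L_2,1), & V(x_0)&=(L_1,L_2,L_3),\\
V(b)&=(0,1,M_3), & V(x_1)&=(M_1,L_2,M_3),\\
V(c)&=(R_1,0,0), & V(x_2)&=(R_1,M_2,M_3),\\
&& V(x_3)&=(R_1,R_2,R_3).
\end{aligned}$$

By (2), each $V(x_i)$ is a convex combination of $V(a),V(b),V(c)$. Some nonzero vector $(\kappa_1,\kappa_2,-\kappa_3)$ therefore has the same inner product with all seven points. Compare $a$ with $x_0,x_1$, then $b$ with $x_1,x_2$, and then $c$ with $x_2,x_3$. This gives

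$$\kappa_1u_1=\kappa_3u_3,\qquad \kappa_1v_1=\kappa_2u_2,\qquad \kappa_2v_2=\kappa_3v_3.\tag{6}$$

Taking absolute values, we may assume that all $\kappa_i\ge0$. Applying (6) with three equal types shows that

$$u_t=0,\quad\text{or}\quad v_t=0,\quad\text{or}\quad u_t=v_t.\tag{7}$$

*Step 3: one order determines $F$ at every product.* Within a pair $a\prec_kb$ of type $t$, give $a$ the weight $|u_t|$ and $b$ the weight $|v_t|$. This defines a complete relation, "at least as heavy as."

The relation is transitive. For a triple as above, let $z_a,z_b,z_c$ be the sums of the entries of the three common vectors in (6). They are not all zero. Any two elements whose $z$-values are not both zero are compared according to those values. If two values are zero, both elements are strictly lighter than the third, so transitivity again holds.

Let $W$ be the set of types of ordered pairs whose first element is at least as heavy as the second. By transitivity, $W$ is closed under mixing the coordinates of two of its members, so it is a product set. By completeness, $W\cup(-W)$ is the whole cube. Hence $W$ is either the whole cube or a half-cube determined by one coordinate $l$.

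We consider three cases. The types used in (6) all have $k$th coordinate $+$.

*(i) $W$ is the whole cube.* By (7), $u_t=v_t=(M_t,1-M_t)$, so $L_t=R_t$. Apply (6) with arbitrary $t^1,t^2$ and $t^3=t^1$. All the vectors have sum one, so $\kappa_1=\kappa_2=\kappa_3>0$ and $v_1=u_2$. Thus $L_t,M_t,R_t$ do not depend on $t$.

*(ii) $W$ is a half-cube and $l=k$.* By (7), either every $u_t$ vanishes or every $v_t$ vanishes. In the first case $L_t=M_t=1$. Taking arbitrary $t^2,t^3$ and $t^1=t^3$ gives $\kappa_1=0$ and $\kappa_2(1,R_2)=\kappa_3(1,R_3)$, so $R_t$ is constant. In the second case $M_t=R_t=0$. Taking arbitrary $t^1,t^3$ and $t^2=t^3$ gives $\kappa_2=0$ and $\kappa_1(1-L_1,1)=\kappa_3(1-L_3,1)$, so $L_t$ is constant.

*(iii) $W$ is a half-cube and $l\ne k$.* Every type has $u_t=0$ or $v_t=0$, and both kinds occur. Take any $t^1$ of the first kind, any $t^2$ of the second, and $t^3=t^1$. Then $\kappa_3=0$ and

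$$\kappa_1(1,R_1)=\kappa_2(1-L_2,1).$$

This forces $\kappa_1=\kappa_2>0$, $R_1=1$ and $L_2=0$. So every start outside a pair chooses its lighter element, and that element is determined by order $l$. In this case we rename $l$ as $k$.

In all three cases there are constants $0\le R\le L\le1$ such that, whenever $a\prec_kb$,

$$F(x;a,b)=L\ \text{ if }x\prec_ka,\qquad F(x;a,b)=R\ \text{ if }b\prec_kx.\tag{8}$$

*Step 4: the same order determines $\pi_*$.* Let $t,t'$ be types with $t_k=t'_k=+$. Take a profile whose $k$th order consists of $r$ consecutive blocks $a,b,a',b'$, where $(a,b)$ has type $t$ and $(a',b')$ has type $t'$. Some block has mass at most $1/r$ under $\pi_*(\cdot,P)$. For this block, (2) and (8) give

$$|F(*;a,b)-F(*;a',b')|\le1/r.$$

Letting $r\to\infty$ shows that $F(*;a,b)$ equals one constant $p$ whenever $a\prec_kb$.

Finally, list $S=\{1,\dots,s\}$ in order $k$ and put $C_i=\sum_{j\le i}\pi_*(j,S)$. Applying (2) to $\{i,i+1\}\subseteq S$ gives

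$$C_i=(1-L)C_{i-1}+RC_{i+1}+p-R\quad(0<i<s),\qquad C_0=0,\quad C_s=1.$$

The coefficients $1-L$ and $R$ are nonnegative and sum to at most one. If the difference of two solutions had a positive maximum modulus, that maximum would propagate in a direction with positive coefficient until it reached the boundary, where the difference is zero. The solution is therefore unique and does not depend on the other orders. ∎

Chains fitted separately to different profiles need not satisfy independence. The next lemma extracts rules that do. Using Ramsey's theorem to make a function depend only on order types is a standard method; see [15].

**Lemma III.4.** *Suppose each profile $P$ is assigned Markov chain models $\pi^{P,1},\dots,\pi^{P,m}$ and mixing weights $\omega^P$. Then there are Markov rules $\pi^1,\dots,\pi^m$ and mixing weights $\omega$ with the following property. For every profile $Q$ and $\delta>0$, some profile $P$ contains a copy of $Q$ such that $\|\omega^P-\omega\|_\infty\le\delta$ and*

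$$|\pi^{P,j}_x(a,S)-\pi^j_x(a,S)|\le\delta$$

*for all $j$, all $a\in S\subseteq Q$ and all $x\in Q\cup\{*\}$.*

*Proof.* We use the product Ramsey theorem [16]. Fix $K$, integers $d\le r$ and a number of colors. If $G$ is large enough, then for every coloring of $\binom{[G]}{d}^K$ there are $r$-element sets $B_1,\dots,B_K\subseteq[G]$ such that $\prod_k\binom{B_k}{d}$ has one color.

Fix $r$. Let $P_r=[G]^K$, where order $k$ sorts by the $k$th coordinate and breaks ties arbitrarily. Given $d$-element sets $A_1,\dots,A_K\subseteq[G]$, embed each profile $Q$ on $\{1,\dots,d\}$ as follows: the element of rank $i$ in order $k$ receives the $i$th smallest member of $A_k$ as its $k$th coordinate.

Color $(A_1,\dots,A_K)$ by the list of all integers $\lfloor r\,\pi_x^{P_r,j}(a,S)\rfloor$ on all these embedded profiles. The number of colors does not depend on $G$. For large $G$, repeated use of the product Ramsey theorem gives $r$-element sets $B_1,\dots,B_K$ that work for every $d\le r$.

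Call a subset of $\prod_kB_k$ *generic* if any two of its points differ in every coordinate. Every profile of size at most $r$ has a generic copy, and subsets of generic sets are generic. Corresponding probabilities on two generic copies differ by less than $1/r$.

Let $r\to\infty$ along a subsequence on which $\omega^{P_r}$ and these countably many probabilities converge. The limits satisfy independence and the stated approximation. They satisfy (1) and (2) because these finite identities hold on each generic copy. ∎

In particular, independence need only be assumed for the observable choice probabilities.

**Corollary III.5.** *Suppose each profile is assigned a Markov chain model, or a limit of such models. If the probability of choosing $a$ from $S$ depends only on how the $K$ orders rank $S$, then it depends on only one of the orders.*

*Proof.* Apply Lemma III.4 with $m=1$ to chains within $1/|P|$ of the assigned models. Since $|P_r|\to\infty$, the resulting Markov rule has the assigned choice probabilities. Theorem III.3 then applies. ∎

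### C. Exact Error under the Mixture of MNL Model

We now prove Theorem III.1.

*Proof of the lower bounds.* Fix a finite $s\ge2$ and $\epsilon>0$. For a profile, define

$$\pi_\theta(a,S)=\sum_k\theta_k\,\mathbf 1\{a\text{ is first in }S\text{ under order }k\}.$$

Suppose that every profile admits a mixture $\pi$ of $m$ chains with

$$\pi(a,S)\ge\pi_\theta(a,S)-(1-1/s)\eta+\epsilon\qquad(|S|=s,\ a\in S).\tag{9}$$

By Lemma III.4, a fixed mixture of $m$ Markov rules satisfies (9) on every profile. By Theorem III.3, this mixture depends only on the orders in some set $D$ of $m$ indices. Their total share $\theta(D)$ is at most $1-\eta$.

Let $S=\{1,\dots,s\}$. For each $j\in S$, consider a profile in which the orders in $D$ are the natural order and all other orders put $j$ first. The mixture gives the same distribution $(q_1,\dots,q_s)$ on all these profiles. Apply (9) to product $j$ in the $j$th profile and sum over $j$:

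$$1=\sum_jq_j\ \ge\ \theta(D)+s\big(1-\theta(D)\big)-(s-1)\eta+s\epsilon\ \ge\ 1+s\epsilon .$$

This is a contradiction. Hence there is a profile on which every mixture of $m$ chains underestimates some $\pi_\theta(a,S)$, with $|S|=s$, by more than $(1-1/s)\eta-\epsilon$.

Give each segment weights that decrease along its order, with consecutive ratios at least $\Lambda$. As $\Lambda\to\infty$, $\pi_{\rm MMNL}$ tends to $\pi_\theta$, uniformly over such weights. Thus $E_s\ge(1-1/s)\eta$. Since $E_\infty\ge E_s$ for all $s$, we also get $E_\infty\ge\eta$.

*Proof of the upper bounds.* Mix the MNL models of the first $m$ segments with weights $\theta_k/(1-\eta)$. The true model is $(1-\eta)$ times this mixture plus $\eta$ times another choice model. Hence $E_s\le\eta$ for all $s$, which also settles the case $\eta=0$.

For pairs, let $\eta>0$. After an arbitrarily small perturbation, the weights within each segment are distinct. Apply Theorem III.2 with $\beta=\eta/2$ to each of the first $m$ segments, and mix the chains with weights $\theta_k/(1-\eta)$. The result is

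$$\pi(a,\{a,b\})=\frac\eta2+\sum_{k\le m}\theta_k\frac{w_{ak}}{w_{ak}+w_{bk}} .$$

The omitted segments contribute a number in $[0,\eta]$ to the true probability. Therefore $E_2\le\eta/2$. ∎

## IV. Small and Random Instances

The Ramsey argument requires a very large number of products. A fixed error, however, appears at the smallest possible size.

**Theorem IV.1.** *Let $m=1$. Every MMNL model on at most three products is a Markov chain model. There is an MMNL model on four products, with two equal segments, for which $\mathrm{err}_2\ge1/20$.*

*Proof.* For at most three products, use the parameters of [2]:

$$\lambda_a=\pi_{\rm MMNL}(a,\mathcal N),\qquad \rho_{ab}=\frac{\pi_{\rm MMNL}(b,\mathcal N\setminus\{a\})-\lambda_b}{\lambda_a}\quad(a\ne b).$$

They are positive and reproduce every offer set that omits at most one product. Any other offer set is a singleton.

For four products, mix the rankings $a,b,c,d$ and $b,d,a,c$ equally. Suppose a chain matches all six comparisons within $\epsilon=0.052$. Let $T_x$ be the time of its first visit to $x$.

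The event $B=\{T_b<\min(T_c,T_d)\}$ has probability at least $1-2\epsilon$. By the strong Markov property at $T_b$, the events $\{T_b<T_a\}$ and $\{T_d<T_c\}$ are independent given $B$. Hence

$$\mathbb P(T_b<T_d<T_a<T_c)\le\frac{(1/2+\epsilon)^2}{1-2\epsilon}<0.341 .$$

The same probability is at least

$$\mathbb P(T_d<T_a)-\mathbb P(T_d<T_b)-\mathbb P(T_c<T_a)\ge\tfrac12-3\epsilon=0.344,$$

a contradiction. Now approximate the two rankings within $0.002$ by MNL models. ∎

The worst case also arises from the distribution of weights used in the simulations of [3], when the number of segments is held fixed.

**Corollary IV.2.** *Fix $K$, $m$ and the shares, and draw all $w_{ak}$ independently and uniformly from $(0,1)$. As the number of products grows, almost surely $\mathrm{err}_2\to\eta/2$ and $\mathrm{err}_\infty\to\eta$.*

*Proof.* Fix a profile and a ratio $\Lambda$ from the proof of the lower bounds. A block of products of that size realizes the profile, with all consecutive ratios at least $\Lambda$, with positive probability. Among infinitely many disjoint blocks, one does so almost surely.

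Restrictions of Markov chain models are Markov chain models, so the error on the full product set is at least the error on that block. Apply this to countably many profiles and ratios whose errors approach $E_2$ and $E_\infty$. The upper bounds of Theorem III.1 complete the proof. ∎

**The no-purchase option.** Suppose, as in [2], that an absorbing state $0$ is always offered and is reachable from every product. Redirect each arrival at $0$ to a uniformly random product. The new chain is irreducible, and no product's choice probability decreases.

The lower bounds in Theorems III.1 and IV.1 are attained by underestimates, since on a pair an overestimate of one product is an underestimate of the other. They therefore hold in this convention too, once every segment gives $0$ a negligible weight. The upper bound $\eta$ is unchanged, so again $E_\infty=\eta$. The upper bound $\eta/2$ is claimed only for two-way comparisons.

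**Scope.** The extremal instances have widely spread weights, and we do not determine how quickly the error approaches its limit as products are added. The chains in the upper bounds are built from the segment weights, so they establish existence and do not give a learning method. For $3\le s<\infty$, the exact value of $E_s$ within $[(1-1/s)\eta,\ \eta]$ remains open.
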